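# Signature plots and Epps curves determine symmetric Hawkes kernels with monotone decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the kernel of a multivariate Hawkes process can be recovered from the covariance of simultaneous increments, known at every time scale, without any lagged covariance. For prices, these data are the signature plots and the Epps curves, and the object sought is the net (same-sign minus opposite-sign) kernel. We prove that the answer is positive for every stable process whose kernel matrix is symmetric with non-increasing entries. No common diagonalizing basis is needed. At fixed mean intensities, the kernel is an $L^2$-Lipschitz function of the second derivative of the variance–time curves. The constant depends neither on the dimension nor on the distance to criticality. This yields a globally convergent non-parametric estimator. For symmetric kernels of arbitrary shape, uniqueness still holds when the branching ratio is below $4/5$, and it holds locally for two assets. It can fail for three assets.

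## 1 Introduction

Hawkes processes [1, 2] are a standard description of prices at the level of single ticks. Bacry, Delattre, Hoffmann and Muzy [3] showed that a difference of mutually exciting counting processes reproduces two well-known features of such data. The first is the dependence of realized variance on the sampling scale, called the signature plot. The second is the dependence of realized covariance on that scale, called the Epps effect [4]. For a vector of prices $X_t$, both are contained in the matrix function

$$v^{(h)}=h^{-1}\operatorname{Var}(X_{t+h}-X_t),\qquad h>0. \tag{1}$$

We call its off-diagonal entries the Epps curves. In [3], exponential kernels are calibrated by a least-squares fit of (1).

Non-parametric second-order methods start from richer data, namely covariances at all lags. Bacry, Dayri and Muzy [5] recover the kernel by a minimal phase argument, assuming equal mean intensities and a kernel that is diagonal in a fixed basis. They note that signature plots and Epps curves form the lag-zero part of their data. Bacry and Muzy [6, Theorem 1 and Corollary 1] removed these assumptions: the mean intensity and the full lagged covariance determine any stable linear Hawkes process. This is closely related to matrix spectral factorization [7]. Later regression and spectral methods [8–11] also use lagged covariances or their Fourier transform. Achab et al. [12] work with integrated statistics, but they add third cumulants and estimate only the integral of the kernel.

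The function (1) contains less information. It gives only the real part of the spectral matrix, so it omits the lead–lag asymmetry. It consists of $n(n+1)/2$ functions, which is too few for a general $n\times n$ kernel but is the number of unknown functions in a symmetric one. Under the assumptions of [5], a symmetric kernel produces no lead–lag and nothing is lost. In general, however, a symmetric kernel does produce lead–lag, already for two assets with different decay rates. Is the kernel, and with it the lead–lag, still determined by (1)?

In this paper we show that it is, throughout the stable range, when the entries of the kernel are non-increasing. This covers arbitrary mixtures of exponentials and the truncated power laws suggested by the data in [5]. We also show that symmetry and stability alone are not sufficient. To our knowledge, this recovery problem has not been studied before.

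Section 2 fixes the model. Section 3 expresses (1) as a quadratic function of the resolvent of the kernel. Section 4 proves uniqueness and stability (Theorem 1) and builds the estimator (Theorem 2). Section 5 treats symmetric kernels of arbitrary shape for two and three assets, and contains the counterexample (Theorem 3).

## 2 Symmetric multivariate Hawkes processes

### 2.1 Notations and definitions

We write $A^\top$, $\bar A$ and $A^\dagger$ for the transpose, the conjugate and the adjoint of a matrix, and $\operatorname{Sym}A=(A+A^\top)/2$. Real parts and moduli $|A|$ are taken entrywise, and $\|A\|$ is the operator norm. Kernels vanish for $t<0$, their convolution is denoted by $\star$, and $\widehat f_z=\int_0^\infty e^{-zt}f_t\,dt$. The $L^2$ norm of a matrix function is given by $\|f\|_2^2=\sum_{ij}\int|f^{ij}_t|^2dt$.

Let $N^+$ and $N^-$ count the upward and downward moves of $n$ prices, and let $X=N^+-N^-$. The intensities are

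$$\lambda^\pm_t=\mu+\int_{-\infty}^t\phi^d_{t-s}\,dN^\pm_s+\int_{-\infty}^t\phi^a_{t-s}\,dN^\mp_s ,$$

where $\mu\in(0,\infty)^n$ and $\phi^d,\phi^a$ are $n\times n$ matrix functions. A *model* is the stationary version of such a process under the following hypotheses.

- **H1.** The entries of $\phi^d$ and $\phi^a$ are nonnegative and integrable. The spectral radius $\rho$ of $\Gamma=\int_0^\infty(\phi^d_t+\phi^a_t)\,dt$, called the branching ratio, satisfies $\rho<1$.
- **H2.** The matrices $\phi^d_t$ and $\phi^a_t$ are symmetric for every $t$.

Both $N^+$ and $N^-$ have mean intensity $\Lambda=(I-\Gamma)^{-1}\mu$. We set

$$\kappa=\phi^d-\phi^a,\qquad \Sigma=2\operatorname{diag}(\Lambda)=\operatorname{diag}(\sigma_1,\dots,\sigma_n),$$

and call $\kappa$ the *net kernel*. The smallest and largest $\sigma_i$ are denoted by $\sigma_-$ and $\sigma_+$.

### 2.2 The resolvent

The matrix $\Gamma$ is symmetric and dominates $|\widehat\kappa_z|$. Hence $\|\widehat\kappa_z\|\le\rho$ for $\operatorname{Re}z\ge0$. The resolvent $\Psi=\sum_{k\ge1}\kappa^{\star k}$ is integrable, and

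$$R_z:=I+\widehat\Psi_z=(I-\widehat\kappa_z)^{-1}.$$

In particular, $\Psi_t$ is symmetric. We also have

$$R_z+R_z^\dagger-I=R_z(I-\widehat\kappa_z\widehat\kappa_z^\dagger)R_z^\dagger\ \ge\ 0. \tag{2}$$

## 3 The covariance matrix at lag zero

### 3.1 The information in the curves

Apply the covariance formula of [1] and [5, Proposition 2] to $(N^+,N^-)$ and take differences. The spectral matrix of $dX$ is then $S_\omega=R_{i\omega}\Sigma R_{i\omega}^\dagger$. Equivalently, its covariance is $\Sigma\delta_t+c_t$, where $c_{-t}=c_t^\top$ and

$$c_t=\Psi_t\Sigma+\int_0^\infty\Psi_{t+s}\Sigma\Psi_s\,ds,\qquad t>0 .$$

The symmetric part $g=\operatorname{Sym}c$ is therefore

$$g_t=F_\Sigma(\Psi)_t:=\operatorname{Sym}\Big(\Sigma\Psi_t+\int_0^\infty\Psi_s\Sigma\Psi_{t+s}\,ds\Big),\qquad t>0. \tag{3}$$

Integrating the covariance over $[0,h]^2$ gives

$$v^{(h)}=\Sigma+2\int_0^h\Big(1-\frac th\Big)g_t\,dt .$$

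It follows that

$$\Sigma=\lim_{h\to0}v^{(h)},\qquad g_h=\frac12\frac{d^2}{dh^2}\big(h\,v^{(h)}\big)\quad\text{a.e.}$$

Knowing (1) is thus the same as knowing $(\Sigma,g)$. It is also the same as knowing $\operatorname{Re}S_\omega=\Sigma+2\int_0^\infty g_t\cos(\omega t)\,dt$.

The missing part $\operatorname{Im}S$ does not vanish in general. For $n=2$ and $\Sigma=I$,

$$\operatorname{Im}(S^{-1})^{12}=\operatorname{Im}\big[\,\overline{\widehat\kappa^{12}}\,(\widehat\kappa^{22}-\widehat\kappa^{11})\big].$$

This is nonzero if $\kappa^{12}$ and $\kappa^{22}-\kappa^{11}$ are exponentials with different rates.

**Remark 1 (counts).** The formulas above also hold when $X$ is itself an $n$-dimensional Hawkes process with symmetric kernel $\phi$. One takes $\phi^d=\phi$, $\phi^a=0$ and $\Sigma=\operatorname{diag}(\Lambda)$. Theorem 1 below uses only these formulas, so in that setting it determines both $\phi$ and $\mu$. In the price model, applying it to $X$ and to $N^++N^-$ separates $\phi^d$ from $\phi^a$.

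### 3.2 A difference formula

For a real symmetric kernel $M$, define operators on vector functions on $(0,\infty)$ by

$$(T_Mf)_t=\int_0^tM_{t-s}f_s\,ds,\qquad (T_M^*f)_t=\int_0^\infty M_sf_{t+s}\,ds,\qquad (H_Mf)_t=\int_0^\infty M_{t+s}f_s\,ds .$$

They act on matrix functions column by column. We put

$$K_M=I+T_M^*+H_M .$$

**Proposition 1.** *Let $\Psi,\Psi'$ be real, symmetric and integrable. Set $D=\Psi-\Psi'$ and $M=(\Psi+\Psi')/2$. Then*

$$F_\Sigma(\Psi)-F_\Sigma(\Psi')=\operatorname{Sym}(K_M\Sigma D). \tag{4}$$

*Moreover, for any real symmetric integrable $M$ and $D$, if $\operatorname{Sym}(K_M\Sigma D)\in L^2$ then $D\in L^2$.*

*Proof.* The difference of the quadratic terms in (3) is $\int(M_s\Sigma D_{t+s}+D_s\Sigma M_{t+s})\,ds$. Transposing the second product under $\operatorname{Sym}$ gives (4).

For the second claim, write $M=M'+M''$, with $M'$ small in $L^1$ and $M''\in L^1\cap L^2$. By Young's inequality, $(T^*_{M''}+H_{M''})\Sigma D\in L^1\cap L^2$. Hence $\operatorname{Sym}(K_{M'}\Sigma D)\in L^1\cap L^2$.

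On symmetric matrices, the map $D\mapsto\operatorname{Sym}(\Sigma D)$ multiplies the entry $(i,j)$ by $(\sigma_i+\sigma_j)/2$. A Neumann series therefore inverts $D\mapsto\operatorname{Sym}(K_{M'}\Sigma D)$, both on $L^1$ and on $L^1\cap L^2$. Thus $D\in L^2$. ∎

## 4 Non-parametric recovery of the kernel

### 4.1 The principle

In (4) we have $K_M=(K_\Psi+K_{\Psi'})/2$. Uniqueness will follow if each of the operators $K_\Psi$ and $K_{\Psi'}$ has a positive quadratic form. This is not a perturbative statement, because $\Psi$ can be arbitrarily large as $\rho\to1$. The next lemma changes variables so that the form becomes affine in $\kappa$.

**Lemma 1.** *Let $f\in L^2(\mathbb R_+;\mathbb R^n)$ and $u=(I+T_\Psi^*)f$. Then $f=(I-T_\kappa^*)u$ and*

$$\langle f,K_\Psi f\rangle=\|u\|_2^2-\langle u,T_\kappa u\rangle+\langle u,H_\kappa u\rangle. \tag{5}$$

*Proof.* The first claim follows from $\kappa\star\Psi=\Psi\star\kappa=\Psi-\kappa$. The integral kernels of $T_\Psi H_\kappa$ and $H_\Psi T_\kappa^*$ at $(t,s)$ are, respectively,

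$$\int_0^t\Psi_r\kappa_{t+s-r}\,dr\qquad\text{and}\qquad\int_t^{t+s}\Psi_r\kappa_{t+s-r}\,dr .$$

Their sum is $\Psi_{t+s}-\kappa_{t+s}$. Hence $H_\Psi(I-T_\kappa^*)=(I+T_\Psi)H_\kappa$, and

$$\langle f,H_\Psi f\rangle=\langle f,(I+T_\Psi)H_\kappa u\rangle=\langle u,H_\kappa u\rangle .$$

Finally, $\langle f,(I+T^*_\Psi)f\rangle=\langle f,u\rangle=\|u\|_2^2-\langle u,T_\kappa u\rangle$. ∎

### 4.2 Further hypotheses on the kernel

We consider two alternative hypotheses and attach a constant $\gamma>0$ to each.

- **HD** (monotone decay). Every entry of $\phi^d$ and $\phi^a$ is non-increasing on $(0,\infty)$. We set $\gamma=\frac14$.
- **HW** (weak coupling). The branching ratio satisfies $\rho<\frac45$. We set $\gamma=\frac14\big(1-\frac54\rho\big)$.

Hypothesis HD allows any $\rho<1$, and it allows integrable singularities at the origin. It does not require the net kernel to be monotone or of constant sign.

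**Lemma 2.** *For a model satisfying HD or HW, we have $\langle f,K_\Psi f\rangle\ge\gamma\|f\|_2^2$ for all $f\in L^2(\mathbb R_+;\mathbb R^n)$.*

*Proof under HD.* We use positive weights, as in Schur's test. Let $w=(I-\Gamma)^{-1}\mathbf 1$, so that $w_i\ge1$. With $u$ as in Lemma 1, write $u^i=w_ix^i$. For $\eta=\pm1$ define

$$a^{ij\eta}_t=w_iw_j\begin{cases}\phi^{d,ij}_t,&\eta=1,\\ \phi^{a,ij}_t,&\eta=-1.\end{cases}$$

These functions are nonnegative, non-increasing and symmetric in $(i,j)$. Since $w=\mathbf 1+\Gamma w$,

$$w_i^2=w_i+\sum_{j,\eta}\int_0^\infty a_r^{ij\eta}\,dr. \tag{6}$$

For given indices and $0<t<s$, abbreviate

$$y=x^i_t,\qquad z=\eta x^j_s,\qquad a=a^{ij\eta}_{s-t},\qquad b=a^{ij\eta}_{s+t}.$$

By HD, $0\le b\le a$.

We first bound $f$ from above. The relation $f=(I-T^*_\kappa)u$ and (6) give

$$w_if^i_t=w_ix_t^i+\sum_{j,\eta}\int_t^\infty a\,(y-z)\,ds .$$

The weights on the right have total mass $w_i^2$. We apply the Cauchy–Schwarz inequality, integrate in $t$ and sum over $i$. This gives

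$$\|f\|_2^2\le\sum_iw_i\|x^i\|_2^2+\sum_{i,j,\eta}\iint_{t<s}a\,(y-z)^2. \tag{7}$$

We next expand (5). For every $t>0$,

$$\int_0^\infty a^{ij\eta}_r\,dr=\frac12\int_0^\infty\big(a^{ij\eta}_{|t-s|}+a^{ij\eta}_{t+s}\big)\,ds .$$

Using this identity, (6), and the symmetry $(i,t)\leftrightarrow(j,s)$, we obtain

$$\|u\|_2^2=\sum_iw_i\|x^i\|_2^2+\sum_{i,j,\eta}\iint_{t<s}\tfrac12(a+b)(y^2+z^2),$$

$$\langle u,T_\kappa u\rangle=\sum_{i,j,\eta}\iint_{t<s}a\,yz,\qquad \langle u,H_\kappa u\rangle=\sum_{i,j,\eta}\iint_{t<s}2b\,yz .$$

Therefore

$$\langle f,K_\Psi f\rangle=\sum_iw_i\|x^i\|_2^2+\sum_{i,j,\eta}\iint_{t<s}\Big[\Big(\frac a2-\frac b4\Big)(y-z)^2+\frac{3b}4(y+z)^2\Big].$$

Since $b\le a$, the bracket is at least $\frac a4(y-z)^2$. Comparison with (7) proves the claim.

*Proof under HW.* Extend $u$ to the real line in two ways. For $t>0$, set

$$u'_t=u''_t=u_t,\qquad u'_{-t}=-\tfrac12u_t,\qquad u''_{-t}=-2u_t .$$

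By causality and symmetry of $\kappa$,

$$\langle u',\kappa\star u''\rangle_{L^2(\mathbb R)}=2\langle u,T_\kappa u\rangle-2\langle u,H_\kappa u\rangle .$$

The left side is at most $\rho\|u'\|_2\|u''\|_2=\frac52\rho\|u\|_2^2$. So (5) is at least $(1-\frac54\rho)\|u\|_2^2$. We conclude using $\|f\|_2\le2\|u\|_2$. ∎

### 4.3 Uniqueness and stability

**Theorem 1.** *Consider two models satisfying H1 and H2, each of which satisfies HD or HW. If they have the same $v^{(h)}$ for all $h>0$, then they have the same $\Sigma$ and the same net kernel. In particular, their price covariances agree at all lags.*

*More generally, whenever $\Sigma=\Sigma'$,*

$$\|\kappa-\kappa'\|_2\le\frac{8}{\gamma+\gamma'}\,\frac{\sigma_+}{\sigma_-^2}\,\|g-g'\|_2. \tag{8}$$

*If both models satisfy HD and $\Sigma=\Sigma'=\sigma I$, the constant in (8) is $16/\sigma$, for every $n$ and all $\rho,\rho'<1$.*

*Proof.* By Section 3.1 it suffices to prove (8), and we may assume $g-g'\in L^2$. Then $D=\Psi-\Psi'$ is in $L^2$ by Proposition 1. Introduce the inner product

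$$\langle A,B\rangle_\Sigma=\sum_{i,j}\sigma_i\sigma_j\int_0^\infty A^{ij}_tB^{ij}_t\,dt .$$

Let $f^{(j)}$ be the $j$-th column of $\Sigma D$. Since $\Sigma D\Sigma$ is symmetric, (4) and Lemma 2 give

$$\big\langle F_\Sigma(\Psi)-F_\Sigma(\Psi'),D\big\rangle_\Sigma=\sum_j\sigma_j\langle f^{(j)},K_Mf^{(j)}\rangle\ \ge\ \frac{\gamma+\gamma'}2\,\sigma_-\|D\|_\Sigma^2. \tag{9}$$

Apply the Cauchy–Schwarz inequality and the bounds $\sigma_-\|\cdot\|_2\le\|\cdot\|_\Sigma\le\sigma_+\|\cdot\|_2$. We get

$$\|D\|_2\le\frac2{\gamma+\gamma'}\,\frac{\sigma_+}{\sigma_-^2}\,\|g-g'\|_2 .$$

Finally, $\widehat\kappa-\widehat\kappa'=(I-\widehat\kappa)\widehat D(I-\widehat\kappa')$. Plancherel's theorem then gives $\|\kappa-\kappa'\|_2\le4\|D\|_2$. ∎

**Remark 2.** Symmetry cannot be dropped. Let $\Pi$ be a cyclic permutation matrix of order three, and take equal baselines and $\phi^a=0$. The kernels $\phi^d_t=\alpha e^{-t}\Pi$ and $\alpha e^{-t}\Pi^\top$ have spectral matrices that are transposes of each other. They give the same $v^{(h)}$ for every $\alpha\in(0,1)$.

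The next result shows that the data contain no redundancy. Within the class H1–H2, each curve can be changed on any range of scales while everything else is kept fixed.

**Proposition 2.** *Let a model satisfying HD or HW have data $(\Sigma,g)$. For every symmetric $g'$ close enough to $g$ in $L^1$, there is a model satisfying H1 and H2 with data $(\Sigma,g')$.*

*Proof.* On symmetric $L^1$ functions, the derivative of the quadratic map $F_\Sigma$ at $\Psi$ is $D\mapsto\operatorname{Sym}(K_\Psi\Sigma D)$. It is injective, by Proposition 1 and the computation (9). Its Hankel part is compact, because $\Psi$ is an $L^1$ limit of finite sums of exponentials.

The remaining part is a one-sided convolution with symbol $D\mapsto\operatorname{Sym}(R_z\Sigma D)$. Pairing with $\Sigma D\Sigma$ and using (2) shows that this symbol is invertible for $\operatorname{Re}z\ge0$ and at infinity. By Wiener's lemma, the convolution is invertible.

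The Fredholm alternative and the inverse function theorem now give $\Psi'$ near $\Psi$ with $F_\Sigma(\Psi')=g'$. It is the resolvent of a symmetric $\kappa'$ near $\kappa$. Add the positive and negative parts of $\kappa'-\kappa$ to $\phi^d$ and $\phi^a$ respectively. Then set $\mu'=(I-\Gamma')\Lambda$, which is still positive. ∎

### 4.4 The estimator

Inequality (9) says that $F_\Sigma$ is strongly monotone. It can therefore be inverted by the classical projection method for variational inequalities [13].

Fix $\beta\ge1/(1-\rho)$. Let $\mathcal C$ be the set of real symmetric $M\in L^2(\mathbb R_+)$ such that, for almost every $\omega$ and every $f\in L^2$,

$$\|I+\widehat M_{i\omega}\|\le\beta,\qquad I+\widehat M_{i\omega}+\widehat M_{i\omega}^\dagger\ge0,\qquad\langle f,K_Mf\rangle\ge\gamma\|f\|_2^2 .$$

The operators $I+T_M^*$ and $H_M$ are compressions of Fourier multipliers, up to a reflection. So the first condition gives $\|K_M\|\le2\beta$.

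The set $\mathcal C$ is convex and contains $0$. It is closed, because uniformly bounded multipliers that converge almost everywhere converge strongly. Formulas (3), (4) and (9) remain valid on $\mathcal C$.

**Main steps of the estimation.**

1. From the curves, form a positive diagonal estimate $\tilde\Sigma$ and a symmetric estimate $\tilde g\in L^2$.
2. Let $\mathrm P$ be the projection onto $\mathcal C$ for the norm $\|\cdot\|_{\tilde\Sigma}$, and let $\epsilon_0=\gamma\tilde\sigma_-/(2\beta\tilde\sigma_+)^2$. Iterate
$$M\longmapsto\mathrm P\big[M-\epsilon_0\big(F_{\tilde\Sigma}(M)-\tilde g\big)\big].$$
3. From the limit $\tilde\Psi$, define $\tilde\kappa$ on $(0,\infty)$ as the inverse Fourier transform of $I-(I+\widehat{\tilde\Psi}_{i\omega})^{-1}$.

**Theorem 2.** *Let the model satisfy H1, H2 and either HD or HW, and suppose $g\in L^2$. For any input $(\tilde\Sigma,\tilde g)$, the iteration converges geometrically, to the same limit from every starting point in $\mathcal C$. Moreover,*

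$$\|\tilde\kappa-\kappa\|_2\le\frac{4\tilde\sigma_+}{\gamma\tilde\sigma_-^2}\Big(\|\tilde g-g\|_2+\beta\|\Psi\|_2\,\|\tilde\Sigma-\Sigma\|\Big).$$

*Proof.* On $\mathcal C$, in the norm $\|\cdot\|_{\tilde\Sigma}$, the map $F_{\tilde\Sigma}$ is strongly monotone with constant $m=\gamma\tilde\sigma_-$, by (9). It is Lipschitz with constant $\ell=2\beta\tilde\sigma_+$, by (4). As $\epsilon_0=m/\ell^2$, the iteration is a contraction with ratio $(1-m^2/\ell^2)^{1/2}$. Its fixed point satisfies

$$\big\langle F_{\tilde\Sigma}(\tilde\Psi)-\tilde g,\ M-\tilde\Psi\big\rangle_{\tilde\Sigma}\ge0\qquad\text{for all }M\in\mathcal C .$$

Proposition 1 with $\Psi'=0$ shows that $\Psi\in L^2$. Then $\Psi\in\mathcal C$, by the choice of $\beta$, (2) and Lemma 2. Taking $M=\Psi$ and using (9), we find

$$m\|\tilde\Psi-\Psi\|_{\tilde\Sigma}\le\|\tilde g-F_{\tilde\Sigma}(\Psi)\|_{\tilde\Sigma}.$$

Next, $F_{\tilde\Sigma}(\Psi)-g=\operatorname{Sym}[(I+T^*_\Psi)(\tilde\Sigma-\Sigma)\Psi]$. Its $L^2$ norm is at most $\beta\|\Psi\|_2\|\tilde\Sigma-\Sigma\|$.

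Finally, the second condition defining $\mathcal C$ implies $\|(I+\widehat M_{i\omega})^{-1}\|\le2$. Hence $\|\tilde\kappa-\kappa\|_2\le4\|\tilde\Psi-\Psi\|_2$, as in Theorem 1. ∎

### 4.5 Error analysis

Suppose the prices are sampled with step $\Delta\le1$ over a period of length $L$. Let $\xi_1,\dots,\xi_{L/\Delta}$ be the returns, and set $\xi_k=0$ for all other $k$. The realized covariance at scale $j\Delta$, computed with overlapping windows, is

$$V_j=\frac\Delta L\sum_{k\in\mathbb Z}(\xi_{k+1}+\dots+\xi_{k+j})(\xi_{k+1}+\dots+\xi_{k+j})^\top,\qquad V_0=0 .$$

Choose $\tau\in[1,L]$, a multiple of $\Delta$. Let $\tilde\Sigma$ be the diagonal part of $V_1/\Delta$. For $1\le j\le\tau/\Delta$, put

$$\tilde g_t=\frac{V_{j+1}-2V_j+V_{j-1}}{2\Delta^2}\qquad\text{on }((j-1)\Delta,j\Delta],$$

and put $\tilde g_t=0$ for $t>\tau$.

**Corollary 1.** *Under the hypotheses of Theorem 2, suppose also that $g$ is absolutely continuous with $\dot g\in L^2$. If*

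$$r_L^2:=\Delta^2+\frac\tau{L\Delta}+\int_\tau^\infty\|g_t\|^2dt\longrightarrow0$$

*as $L\to\infty$, then $\|\tilde\kappa-\kappa\|_2=O_{\mathbb P}(r_L)$.*

*Proof.* On the $j$-th cell, $\tilde g=(L\Delta)^{-1}\operatorname{Sym}\sum_k\xi_{k+j}\xi_k^\top$. Its mean is $1-j\Delta/L$ times the triangular average of $g$ over $[(j-1)\Delta,(j+1)\Delta]$. The squared $L^2$ bias on $(0,\tau)$ is therefore $O(\Delta^2+\tau^2/L^2)$.

For the stationary sequence of returns, the absolute covariances sum to $O(\Delta)$. So do the absolute fourth cumulants, summed over three of their four time indices. Indeed, by the Poisson cluster representation [2], this sum is at most a constant times $\Delta$ times the fourth moment of the cluster size, which is finite under H1.

Expanding the variance of each sum of products in cumulants gives

$$\mathbb E\|\tilde g-\mathbb E\tilde g\|_2^2\le\frac{\Delta}{(L\Delta)^2}\cdot\frac L\Delta\cdot O\Big(\frac\tau\Delta\,\Delta^2+\Delta\Big)=O\Big(\frac\tau{L\Delta}\Big).$$

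In the same way, $\tilde\Sigma$ has variance $O(1/L)$. Its bias is $O(\Delta)$ because $g$ is bounded. In particular, $\tilde\Sigma$ is positive with probability tending to one, and Theorem 2 applies. ∎

## 5 Symmetric kernels of arbitrary shape

We now assume only H1 and H2.

### 5.1 The case $n=2$

**Proposition 3.** *Let $\kappa^0$ be the net kernel of a model with two assets. It has an $L^1$ neighbourhood with the following property: two models whose net kernels lie in this neighbourhood, and which have the same $v^{(h)}$ for all $h$, have the same net kernel.*

*Proof.* The two models share $\Sigma$. Let $G=I-\widehat\kappa$ and $G'=I-\widehat\kappa'$, and let $J$ be the rotation by $\pi/2$. Since $G^{-1}=JGJ^\top/\det G$,

$$S=\frac{\det\Sigma}{|\det G|^2}\,J\,G\Sigma^{-1}G^\dagger J^\top .$$

Set $q=\det G'\cdot\det(I+\widehat\Psi)$ and $G''=qG$. Then $G''=I-\widehat\kappa''$ for a real symmetric integrable kernel $\kappa''$. This kernel tends to $\kappa^0$ in $L^1$ when $\kappa$ and $\kappa'$ do.

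The equality $\operatorname{Re}S=\operatorname{Re}S'$ becomes

$$\operatorname{Re}(G'\Sigma^{-1}G'^\dagger)=\operatorname{Re}(G''\Sigma^{-1}G''^\dagger).$$

In other words, $F_{\Sigma^{-1}}(-\kappa')=F_{\Sigma^{-1}}(-\kappa'')$. With $D=\kappa'-\kappa''$ and $M=(\kappa'+\kappa'')/2$, formula (4) gives

$$\operatorname{Sym}(\Sigma^{-1}D)=\operatorname{Sym}\big[(T_M^*+H_M)\Sigma^{-1}D\big].$$

Take absolute values and integrate. Writing $\mathbf D=\int|D|$ and $\mathbf M=\int|M|$, we obtain the entrywise inequality

$$\operatorname{Sym}(\Sigma^{-1}\mathbf D)\le\operatorname{Sym}(\mathbf M\Sigma^{-1}\mathbf D).$$

There is no factor two, because the terms $T^*_M$ and $H_M$ integrate over complementary halves of the quadrant.

Pair this inequality with $\Sigma^{-1}\mathbf D\Sigma^{-1}$. For $Y=\Sigma^{-1}\mathbf D\Sigma^{-1/2}$, we get $\operatorname{tr}(Y^\top Y)\le\operatorname{tr}(Y^\top\mathbf MY)$. In a small neighbourhood of $\kappa^0$ we have $\|\mathbf M\|<1$, so $D=0$ and $G'=qG$. Taking determinants gives $q=q^2$. As $q$ does not vanish, $q=1$. ∎

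### 5.2 The case $n=3$

With three assets, even local uniqueness can fail. Adding independent assets extends this failure to every $n\ge3$.

**Theorem 3.** *There is a model with three assets whose net kernel $\kappa^0$ has the following property. Every $L^1$ neighbourhood of $\kappa^0$ contains the net kernels $\kappa^+\ne\kappa^-$ of two models, both satisfying H1 and H2, such that:*

1. *The two models have the same $\mu$, the same $\Sigma=I$, and the same $v^{(h)}$ for all $h$. Their six-dimensional counting processes also have the same lag-zero covariance at every scale.*
2. *The Epps curves between the third asset and the other two vanish identically. The corresponding lagged covariances do not all vanish, and they are opposite in the two models.*

We first reduce the problem to finding a null vector of an operator $K_m$. For oscillating kernels, such a vector exists when a finite determinant vanishes. We then show that this determinant changes sign. The passage to a determinant is in the spirit of the state-space treatment of Wiener–Hopf factorization [14].

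*Proof.* **Step 1: reduction to a null vector.** Call a real symmetric kernel $\kappa$ *admissible* if all row sums of $\int|\kappa|$ are below one. Such a kernel defines a model with $\Sigma=I$. Indeed, take its positive and negative parts for $\phi^d$ and $\phi^a$, and set $\mu=\frac12(I-\Gamma)\mathbf 1$.

Let $\kappa^0=\operatorname{diag}(k,l)$ be admissible, with $k$ of size $2\times2$ and $l$ scalar. Write $\Psi^0=\operatorname{diag}(\psi,\chi)$ for its resolvent, and put $m=(\psi+\chi I)/2$. Suppose that

$$K_mf=0\quad\text{for some nonzero }f\in L^1(\mathbb R_+;\mathbb R^2). \tag{10}$$

Then

$$D=\begin{pmatrix}0&f\\f^\top&0\end{pmatrix}$$

satisfies $\operatorname{Sym}(K_{\Psi^0}D)=0$. By (4), $F_I(\Psi^0+\epsilon D)=F_I(\Psi^0-\epsilon D)$ for every $\epsilon$.

For small $\epsilon>0$, the functions $\Psi^0\pm\epsilon D$ are the resolvents of two distinct admissible kernels $\kappa^\pm$, which tend to $\kappa^0$ in $L^1$. This follows from the continuity of inversion in the causal convolution algebra. The two resulting models have the same $v^{(h)}$.

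They are exchanged by conjugation with $\operatorname{diag}(1,1,-1)$. So the covariances between the third asset and the others are opposite in the two models, and hence vanish at lag zero.

We also have $|\kappa^+|=|\kappa^-|$. The models therefore share $\mu$ and the covariance of $N^++N^-$. This sum is uncorrelated with $X$, by the symmetry between upward and downward moves. This proves assertion 1.

If the lagged covariances in assertion 2 all vanished, two distinct six-dimensional Hawkes processes would have the same mean and the same full covariance. This would contradict [6, Corollary 1].

It remains to arrange (10).

**Step 2: oscillating kernels.** For $\nu\ge1$, consider real trigonometric polynomials

$$p(\theta)=\sum_{|j|\le\nu}p_je^{ij\theta},\qquad q(\theta)=\sum_{|j|\le\nu}q_je^{ij\theta},$$

where $p$ takes values in symmetric $2\times2$ matrices and $q$ is scalar. Let $\mathcal P_\nu$ be the set of pairs for which the mean of $|q|$ and all row sums of the mean of $|p|$ are below one. This set is open and convex, and it contains $0$. On it we have $\|p_j\|<1$ and $|q_j|<1$. Put $r_j=(p_j+q_jI)/2$.

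Given $(p,q)\in\mathcal P_\nu$, take

$$k_t=e^{-t}p(\Omega t),\qquad l_t=e^{-t}q(\Omega t).$$

As $\Omega\to\infty$, the integrals of $|k|$ and $|l|$ tend to the means of $|p|$ and $|q|$. So $\kappa^0$ is admissible for large $\Omega$, which we now assume.

We use matrices made of $2\times2$ blocks indexed by $|j|\le\nu$. Let $A_0$ be block diagonal with blocks $(1-ij\Omega)I$. Let $B$ be the column of identity blocks, and let $P$ and $P'$ be the rows $(p_j)$ and $(r_j)$. Set

$$A=A_0-BP,\qquad C=P-P',\qquad A'=A_0-BP'=A+BC .$$

Then $P(z+A_0)^{-1}B=\widehat k_z$ and $P'(z+A_0)^{-1}B=(\widehat k_z+\widehat l_zI)/2$. For $\operatorname{Re}z\ge0$,

$$\det(z+A)=\det(z+A_0)\det(I-\widehat k_z)\ne0,$$

and the same holds for $A'$. So all eigenvalues of $A$ and $A'$ have positive real part. The Sylvester equation

$$A'Z+ZA=BC \tag{11}$$

therefore has a unique solution. Define

$$d_\Omega(p,q)=\det(I+Z).$$

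This number is real, because complex conjugation acts on $A$, $A'$ and $BC$ as the permutation $j\mapsto-j$ of the blocks.

*Claim: if $d_\Omega(p,q)=0$, then (10) holds.*

Let $\zeta_t=Ce^{-At}B$. From $(z+A)^{-1}B=(z+A_0)^{-1}B(I-\widehat k_z)^{-1}$ we obtain

$$I+\widehat\zeta=I+\tfrac12(\widehat k-\widehat l\,I)(I-\widehat k)^{-1}=(1-\widehat l\,)(I+\widehat m). \tag{12}$$

In particular, $\zeta$ is real and symmetric. Choose $x\ne0$ with $Zx=-x$, and put

$$y_t=-Ze^{-At}x,\qquad f_t=-C(y_t+e^{-At}x).$$

Then $y_0=x$, and (11) gives $-\dot y+Ay=Bf$. Hence

$$y_t=\int_0^\infty e^{-As}Bf_{t+s}\,ds .$$

It follows that $f\ne0$, that $Cy_t=(T_\zeta^*f)_t$, and that $Ce^{-At}x=(H_\zeta f)_t$. Thus $K_\zeta f=0$. Replacing $f$ by its real or imaginary part, we may take it real.

For real $f$, the equation $K_\zeta f=0$ is equivalent to

$$\operatorname{Re}\big[\,\overline{(I+\widehat\zeta_{i\omega})}\,\widehat f_{i\omega}\big]=0\quad\text{for all }\omega .$$

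Indeed, twice the left side is the Fourier transform of the even extension of $K_\zeta f$. The same equivalence holds with $m$ in place of $\zeta$. By (12), dividing both $I+\widehat\zeta$ and $\widehat f$ by the scalar $1-\widehat l$ shows that $K_m(f+\chi\star f)=0$. This proves the claim.

Since $d_\Omega(0,0)=1$, it now suffices to find an admissible choice with $d_\Omega(p,q)<0$. The segment from $(0,0)$ to $(p,q)$ then consists of admissible choices, and it contains a zero of $d_\Omega$.

**Step 3: the limit $\Omega\to\infty$.** In block $(j,j')$ of (11), the only term containing $\Omega$ is $-i(j+j')\Omega Z_{jj'}$. Split $Z=Z^\parallel+Z^\perp$, where $Z^\parallel$ consists of the blocks with $j+j'=0$. The equations for the other blocks give

$$\|Z^\perp\|=O\big((1+\|Z^\parallel\|)/\Omega\big).$$

Up to an error $O(\|Z^\perp\|)$, the block $Z_{-j,j}$ solves

$$(I-\bar r_j)W_j+W_j(I-p_j)=p_j-r_j. \tag{13}$$

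This equation has a unique solution $W_j$, because $\|r_j\|<1$ and $\|p_j\|<1$. Consequently $Z^\perp\to0$ and $Z_{-j,j}\to W_j$. Since $W_{-j}=\bar W_j$,

$$d_\Omega(p,q)\longrightarrow d_\infty(p,q)=\prod_{j=0}^\nu d_j,$$

where $d_0=\det(I+W_0)$ and $d_j=\det(I-\bar W_jW_j)$ for $j\ge1$. Each factor $d_j$ is real and real-analytic. It depends only on $(p_j,q_j)$, and it equals $1$ at the origin.

**Step 4: a negative factor.** Let

$$E=\frac12\begin{pmatrix}i&1\\1&-i\end{pmatrix},\qquad p_1=(1-\epsilon)I+2(\epsilon-\epsilon^2)E,\qquad q_1=1-3i\epsilon-5\epsilon^2 .$$

For small $\epsilon>0$ we have $|q_1|^2=1-\epsilon^2+25\epsilon^4<1$. With $w=\epsilon-\epsilon^2$, both row sums of $|p_1|$ equal $\sqrt{(1-\epsilon)^2+w^2}+w$. This is below one, because $2w<2\epsilon-\epsilon^2$.

Divide (13) for $j=1$ by $\epsilon/2$ and let $\epsilon\to0$. The limiting equation is

$$(3-3i)W-2\bar EW-4WE=(3i-1)I+2E .$$

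We have $E^2=0$ and $E\bar E+\bar EE=I$. So $E\bar E$, $E$, $\bar E$, $\bar EE$ multiply like the matrix units $e_{11},e_{12},e_{21},e_{22}$. In this basis the equation is a triangular system. Its unique solution, which is therefore the limit of $W_1$, is

$$W=\frac{-2+i}3\,E\bar E+\frac{-3+i}9\,E+\frac{-3-i}9\,\bar E+\frac{-26-i}{27}\,\bar EE .$$

Complex conjugation exchanges $E$ with $\bar E$, and $E\bar E$ with $\bar EE$. Hence

$$\operatorname{tr}(\bar WW)=\frac{102}{81}+\frac{10}{81}+\frac{10}{81}=\frac{122}{81},\qquad\det W=\frac{43-24i}{81}.$$

It follows that

$$\det(I-\bar WW)=1-\frac{122}{81}+\frac{2425}{6561}=-\frac{896}{6561}<0 .$$

We fix $\epsilon>0$ so small that $d_1(p_1,q_1)<0$.

**Step 5: conclusion.** Let $\mathcal K_\nu$ be the Fejér kernel of degree $\nu$. It is nonnegative, its mean is one, and its first Fourier coefficient is $\nu/(\nu+1)$. For a complex number $\alpha$, the real polynomial

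$$(1+1/\nu)\,|\alpha|\,\mathcal K_\nu(\theta+\arg\alpha)$$

has first coefficient $\alpha$ and mean modulus $(1+1/\nu)|\alpha|$. Apply this to $q_1$ and to each entry of $p_1$. For large $\nu$, we obtain a point of $\mathcal P_\nu$ at which $d_1<0$.

Along the segment from the origin to this point, $d_1$ is analytic and changes sign. So there is a point of the segment in every neighbourhood of which $d_1$ takes both signs. Choose a product neighbourhood $O_1\times O_2\subset\mathcal P_\nu$ of that point. Here $O_1$ carries the variables $(p_1,q_1)$, and $O_2$ carries the coefficients with $j=0,2,\dots,\nu$.

The product $\prod_{j\ne1}d_j$ is analytic on the connected set $\mathcal P_\nu$ and equals one at the origin. It is therefore nonzero at some point of $O_2$. With this point fixed, $d_\infty$ takes both signs on $O_1$.

Choose $(p,q)$ with $d_\infty(p,q)<0$. For $\Omega$ large enough, the kernel $\kappa^0$ is admissible and $d_\Omega(p,q)<0$. By Step 2, this completes the proof. ∎

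## 6 Conclusion and prospects

For a stable Hawkes price model with symmetric, non-increasing kernels, signature plots and Epps curves determine the net kernel and hence every lead–lag covariance. Fitting these curves, as proposed in [3], is therefore an identified procedure for such models even without a parametric form. The stability constant stays bounded as the process approaches criticality, which is the regime suggested by the kernels measured in [5].

For symmetric kernels of arbitrary shape, let $\rho_*$ be the largest number such that uniqueness holds in all dimensions among models with $\rho<\rho_*$. Theorems 1 and 3 give

$$4/5\le\rho_*<1 .$$

We have not determined $\rho_*$, nor whether the local uniqueness for two assets is global. A numerical study of the estimator also remains to be done.
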